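\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{adjustbox}
\usepackage{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tO}{\widetilde{O}}

\title{\LARGE\bf Finite-Sum Rates Without a Sum: An Incremental Zeroth-Order Method for Monotone Convex Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\Phi(f_1(x),\ldots,f_n(x))+\psi(x)$ over $\R^d$, where the convex components $f_i$ are available only through exact function values and $\psi$ is a known convex regularizer. The aggregator $\Phi$ is any convex nondecreasing function that commutes with constant shifts. This covers finite sums, minimax problems, distributionally robust objectives and exact penalties for black-box constraints. Variance reduction exploits the linearity of the average. We show that its query complexity can be attained for every such aggregator, and without randomness. If the components are $L$-smooth and the objective is $\mu$-strongly convex, our deterministic method needs $\tO\big(d(n+\min\{\sqrt{nL/\mu},d\})\big)$ component values. If the components are only Lipschitz on a bounded domain, it needs $\tO(d(n+d))$ values, even when $\Phi$ is itself a black box. Both bounds are polylogarithmic in the accuracy, and the second is optimal up to logarithmic factors at inverse-polynomial accuracy. Only queries are counted: the method solves known convex subproblems and, in one implementation, computes centers of gravity.
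\end{abstract}

\section{Introduction}

Many problems in simulation, control and learning are defined by functions that can be evaluated but not differentiated~\cite{lmw}. With $n$ such functions of $d$ variables, one finite-difference Jacobian costs about $nd$ evaluations. A basic question of zeroth-order (ZO) optimization is how much of this Jacobian has to be recomputed as the iterate moves.

We consider this question for problems of the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ h(x)=\Phi(F(x))+\psi(x),\qquad F(x)=(f_1(x),\ldots,f_n(x)),
\end{equation}
where the $f_i$ and $\psi$ are convex and the \emph{aggregator} $\Phi$ is convex and nondecreasing. The average gives a finite sum. The maximum gives minimax problems and, through an exact penalty, problems with $n$ black-box constraints.

For the average, variance reduction~\cite{saga,katyusha} saves most of the Jacobian evaluations. Let the components be $L$-smooth, let the objective be $\mu$-strongly convex, and put $\kappa=L/\mu$. ZPDVR~\cite{zpdvr} needs $\tO(d(n+\kappa))$ queries. The ZIVR method of Zhang and Tang~\cite{zivr} reaches this bound by keeping an estimate of the Jacobian and refreshing a small random part of it at each step. The same authors later obtained the accelerated bound $\tO(d(n+\sqrt{n\kappa}))$~\cite{aivr}. These methods depend on the weights of the components being fixed. For a nonsmooth $\Phi$, the weights $\lambda\in\partial\Phi(F(x))$ can change completely between arbitrarily close points.

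The standard methods for a general aggregator are more expensive. Accelerated methods that linearize every component~\cite[Section~2.3]{nesterov}, \cite{doikov} take $\tO(nd\sqrt{\kappa})$ queries when run with finite differences. Cutting-plane methods applied to $h$~\cite{protasov,lsv} take $\tO(nd^2)$ queries. Applied to the epigraph formulation in $d+n$ variables, they take $\tO((n+d)^2)$. Stochastic methods exist for particular aggregators, but they have polynomial dependence on $1/\epsilon$~\cite{ball,hausler} or require a smoothed aggregator~\cite{drago}.

There is also a known obstruction. For the maximum of $n$ smooth convex functions on a ball of radius $D$ in high dimension, every first-order method needs $\Omega(n(LD^2/\epsilon)^{1/3})$ component queries~\cite{ball}. For the average, $\tO(n+\sqrt{nLD^2/\epsilon})$ queries suffice. Thus finite-sum rates do not extend to~\eqref{eq:problem} in the first-order model. We prove that they do extend in the zeroth-order model. There, checking one column of the Jacobian estimate costs one query and recomputing it costs $d$, so a method can afford to find out which columns need recomputing.

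\begin{table}[t]
\centering
\caption{Component values needed for problem~\eqref{eq:problem}, up to polylogarithmic factors.}
\label{tb:compare}
\renewcommand{\arraystretch}{1.3}
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{lcccc}
\toprule
& Aggregator & Smooth, strongly convex & Lipschitz & Deterministic\\
\midrule
ZPDVR~\cite{zpdvr}, ZIVR~\cite{zivr} & average & $d(n+\kappa)$ & -- & No\\
ZO-AIVR~\cite{aivr} & average & $d(n+\sqrt{n\kappa})$ & -- & No\\
Full Jacobians~\cite{nesterov,doikov} & general & $nd\sqrt{\kappa}$ & -- & Yes\\
Cutting planes on $h$~\cite{protasov} & general & $nd^2$ & $nd^2$ & Yes\\
Cutting planes on the epigraph & general & $(n+d)^2$ & $(n+d)^2$ & Yes\\
\midrule
This paper & general & $d(n+\min\{\sqrt{n\kappa},d\})$ & $d(n+d)$ & Yes\\
\bottomrule
\end{tabular}
\end{adjustbox}
\end{table}

\subsection{Main Contributions}

We propose the Zeroth-Order Incremental Method of Centers (ZIMC). It is deterministic, uses exact function values, and applies to every aggregator that satisfies Assumption~\ref{as:basic} below.
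\begin{enumerate}
\item For smooth convex components and a strongly convex objective, ZIMC converges linearly and recomputes only $\tO(n+\sqrt{n\kappa})$ Jacobian columns (Theorem~\ref{tm:sc}). Without strong convexity the count is $\tO(n+\sqrt{nLD^2/\epsilon})$ (Theorem~\ref{tm:c}). These counts do not depend on the dimension or on the size of the gradients, and $\Phi$ need not be smooth.
\item For Lipschitz convex components on a bounded domain, ZIMC takes $\tO(d)$ rounds. Each round evaluates $F$ once and recomputes $O(1+n/d)$ columns (Theorem~\ref{tm:ns}). For $n\ge d$, solving~\eqref{eq:problem} to high accuracy thus costs polylogarithmically many finite-difference Jacobians, whatever the conditioning.
\end{enumerate}
Together these results give the last row of Table~\ref{tb:compare}. The Lipschitz bound is optimal up to logarithmic factors, and so is the smooth bound when $d\le n$ or $\kappa\le n$ (Section~\ref{sec:combined}). We do not prove a matching lower bound for the term $d\sqrt{n\kappa}$, and we make no claim about arithmetic cost.

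The method draws on several earlier ideas. The incrementally maintained Jacobian is taken from~\cite{zivr}. Methods of centers go back to~\cite{huard,renegar}, and centers of separate cutting-plane models were used in~\cite{goffin}. Our column update in the smooth case is the one in SDCA and MISO~\cite{sdca,miso}, and selecting coordinates by their duality gaps appears in~\cite{duenner}. Acceleration follows~\cite{guler,catalyst}. The nonsmooth implementation builds on the center-of-gravity method~\cite{levin,newman}. It is also related to~\cite{dong}, where cuts for individual epigraphs are combined with a barrier; for dense components that method uses $\tO(nd)$ subgradients, where ours uses $\tO(n+d)$.

Two ingredients are new. First, we use barrier slacks as error tolerances for the columns, which makes the coordinate-ascent argument work under changing weights. Second, we use a volume in which the $n$ epigraph variables count as only $d$ dimensions, and an exponential tilt that lets one evaluation of $F$ guide about $n/d$ successive cuts.

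\paragraph{Notations.} We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors and $\one$ for the all-ones vector. Vector inequalities are coordinatewise. The symbol $\tO$ hides factors polylogarithmic in $n$, $d$, $1/\epsilon$ and the problem constants. An \emph{$\epsilon$-solution} is a point $x$ with $h(x)\le h^\ast+\epsilon$, where $h^\ast=\min h$.

\section{Problem Formulation}

A \emph{query} selects $i\in[n]$ and $x\in\R^d$ and returns the exact value $f_i(x)$. The functions $\Phi$ and $\psi$ are known, as are the constants in the assumptions, and computations that involve only known functions are free. Section~\ref{sec:ns} also treats a black-box $\Phi$.

\begin{assumption}\label{as:basic}
Each $f_i:\R^d\to\R$ is convex, $\psi$ is proper, closed and convex, and $h$ has a minimizer $x^\ast$. The function $\Phi:\R^n\to\R$ is convex, nondecreasing in each coordinate, and satisfies
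\begin{equation}\label{eq:shift}
\Phi(z+t\one)=\Phi(z)+t\qquad\text{for all } z\in\R^n,\ t\in\R.
\end{equation}
\end{assumption}

It follows that $h$ is convex and that $|\Phi(z)-\Phi(z')|\le\|z-z'\|_\infty$. We give three classes of examples.
\begin{itemize}
\item \emph{Robust objectives.} Take $\Phi(z)=\sup_\lambda\{\langle\lambda,z\rangle-c(\lambda)\}$, where $\lambda$ ranges over any nonempty set of probability vectors and $c$ is bounded below. This includes the average, the maximum, the conditional value-at-risk and log-sum-exp.
\item \emph{Black-box constraints.} Consider minimizing $g_0+\psi$ subject to convex constraints $g_j\le0$, and suppose there is a Lagrange multiplier of $\ell_1$ norm at most $M$. Take $\Phi=\max$ with the components $g_0$ and $g_0+(M+1)g_j$. Let $v(x)=\max\{0,\max_j g_j(x)\}$. Then $h^\ast$ is the constrained optimal value and $h(x)\ge h^\ast+v(x)$. Hence an $\epsilon$-solution is $\epsilon$-optimal and violates no constraint by more than $\epsilon$.
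\item \emph{Lipschitz aggregators.} Condition~\eqref{eq:shift} is only a normalization. If $\Phi_0$ is convex, nondecreasing and $M$-Lipschitz in $\|\cdot\|_\infty$, then $\Phi(z_0,z)=z_0+\Phi_0((z-z_0\one)/M)$ satisfies Assumption~\ref{as:basic}, and $\Phi_0(F)=\Phi(0,MF)$.
\end{itemize}

Each of our upper bounds uses one or both of the following assumptions.

\begin{assumption}\label{as:smooth}
Each $f_i$ has an $L$-Lipschitz gradient on $\R^d$, where $L>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
The set $X=\dom\psi$ has diameter at most $D$, and each $f_i$ is $G$-Lipschitz on $X$. A point $x_0\in X$ with $h(x_0)\le h^\ast+\Delta$ is given.
\end{assumption}

Under Assumption~\ref{as:lip} we may suppose that $X$ has nonempty interior, by passing to its affine hull. Under Assumption~\ref{as:smooth} we use forward differences and their standard error bound:
\begin{equation}\label{eq:fd}
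\widehat\nabla f_i(x;\beta)=\sum_{j=1}^d\frac{f_i(x+\beta e_j)-f_i(x)}{\beta}\,e_j,
\qquad
\|\widehat\nabla f_i(x;\beta)-\nabla f_i(x)\|\le\frac{L\beta\sqrt d}{2}.
\end{equation}

\section{Algorithm}

ZIMC keeps a lower model $m_i$ of each component. The slopes of the models play the role of the Jacobian estimate. The method uses the oracle in two ways. A \emph{scan} evaluates all components at one point and costs $n$ queries. A \emph{column update} linearizes one component at a scanned point. For a smooth component it costs $d$ queries.

\paragraph{Slacks as Tolerances} Suppose that a point $x$ and slacks $s>0$ satisfy $\Phi(m(x)+s)+\psi(x)\le U$ for some level $U$. If $f_i(x)\le m_i(x)+s_i$ for all $i$, then $h(x)\le U$ by monotonicity. Otherwise a scan finds a model whose error exceeds its slack, and we update that model. The slacks are chosen to maximize their product. This allocates the tolerances in a way that suits $\Phi$, and it provides a potential that decreases with each update. The two implementations differ in how they choose $x$.

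\subsection{Implementation I: Analytic Centers}

Let Assumption~\ref{as:smooth} hold. We discard any component on which $\Phi$ does not depend. The basic routine takes $y\in\R^d$ and $\nu>0$ and approximately minimizes
\[
H(x)=h(x)+\nu\|x-y\|^2 .
\]
Denote the minimizer by $x^\dagger$ and the minimum by $H^\dagger$. Put
\[
\tilde f_i=f_i+\frac\nu2\|\cdot-y\|^2,\qquad \tilde\psi=\psi+\frac\nu2\|\cdot-y\|^2,\qquad q=1+\frac L\nu,\qquad N=16q .
\]
By~\eqref{eq:shift}, $H=\Phi\circ\tilde F+\tilde\psi$ with $\tilde F=(\tilde f_1,\ldots,\tilde f_n)$. Each $\tilde f_i$ is $\nu$-strongly convex and $q\nu$-smooth.

For a target accuracy $\delta$, set $\gamma=\delta/(n+N)$ and $\beta=L^{-1}\sqrt{8\nu\gamma/d}$. A column update at $x$ computes the affine function
\begin{equation}\label{eq:tangent}
t_{i,x}(x')=\tilde f_i(x)-\gamma+\big\langle\widehat\nabla f_i(x;\beta)+\nu(x-y),\,x'-x\big\rangle .
\end{equation}
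By~\eqref{eq:fd}, its slope is within $\sqrt{2\nu\gamma}$ of $\nabla\tilde f_i(x)$. Since $\sqrt{2\nu\gamma}\,a\le\gamma+\nu a^2/2$ for all $a$, strong convexity gives $t_{i,x}\le\tilde f_i$ on $\R^d$.

Given affine models $m\le\tilde F$ and a level $U>H^\dagger$, a \emph{center} is a maximizer $(x,s,s_0)$ in
\begin{equation}\label{eq:center}
W(m,U)=\max\Big\{\sum_{i=1}^n\ln s_i+N\ln s_0\ :\ s>0,\ s_0>0,\ \Phi(m(x)+s)+\tilde\psi(x)+s_0\le U\Big\}.
\end{equation}
The maximum is attained. Indeed, $x^\dagger$ is feasible with small slacks. For each $i$, the function $\Phi$ has a subgradient with a positive $i$-th entry. Averaging the corresponding tangents gives an affine minorant of $\Phi$ whose slopes are all positive. As $\tilde\psi$ is strongly convex, the feasible set is therefore compact once zero slacks are admitted, and $s_0^N\prod_i s_i$ attains a positive maximum on it.

\begin{algorithm}[t]
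\DontPrintSemicolon
\LinesNumbered
\SetKwInput{KwParam}{Parameters}
\SetKwInput{KwInit}{Initialization}
\KwParam{$y\in\R^d$; $\nu>0$; $R\ge\|x^\dagger-y\|$; $0<\delta\le\nu R^2$; $T=1+\lceil2(n+N)\ln(68q^3\nu R^2/\delta)\rceil$.}
\KwInit{Scan $y$; $m_i\gets t_{i,y}$ for all $i$; $U\gets\min_x\{\Phi(m(x))+\tilde\psi(x)\}+8q^2\nu R^2$.}
\For{$k=1,\ldots,T$}{
Compute a center $(x,s,s_0)$ of~\eqref{eq:center} and scan $x$.\;
\eIf{some $i$ satisfies $\tilde f_i(x)>m_i(x)+s_i+s_0/2$}{
For one such $i$, set $m_i\gets m_i+\dfrac{s_i}{s_i+s_0/2}\,(t_{i,x}-m_i)$.\;
}{
$x_{\mathrm{out}}\gets x$ and $U\gets U-s_0/4$.\;
}
}
\Return $x_{\mathrm{out}}$.\;
\caption{ZIMC with Analytic Centers}\label{alg:one}
\end{algorithm}

\paragraph{Outer Loop} We use Algorithm~\ref{alg:one} inside the accelerated proximal point method. Given $x_0$, a bound $D\ge\|x_0-x^\ast\|$ and an integer $K\ge1$, set
\[
\nu=\frac Ln,\qquad R=2D,\qquad \delta=\frac{\nu D^2}{2K^4},\qquad \theta_k=\frac2{k+2},\qquad v_0=x_0 .
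\]
For $k=0,\ldots,K-1$, compute
\begin{equation}\label{eq:outer}
\begin{aligned}
y_k&=(1-\theta_k)x_k+\theta_kv_k,\\
x_{k+1}&=\text{the output of Algorithm~\ref{alg:one} with } y=y_k,\\
v_{k+1}&=x_k+(x_{k+1}-x_k)/\theta_k .
\end{aligned}
\end{equation}

\subsection{Implementation II: Centers of Gravity}

Algorithm~\ref{alg:one} makes one scan per column update, which is affordable when $n\le d$. The second implementation makes up to $O(b)$ column updates per scan, for a chosen integer $b\ge1$, and needs no smoothness.

Let Assumption~\ref{as:lip} hold. Put $B=GD$, let $0<\epsilon\le B$, and define the box
\[
\mathcal Z=\{z\in\R^n:\|z-F(x_0)\|_\infty\le2B\}.
\]
An \emph{$\eta$-cut} of a function $g$ at a point $x$ on a set $Y$ is an affine function $t$ with $t\le g$ on $Y$ and $t(x)\ge g(x)-\eta$. Lemma~\ref{lm:cut} below computes cuts from function values.

The method keeps convex piecewise-linear models $m_i\le f_i$ on $X$ and $\widehat\Phi\le\Phi$ on $\mathcal Z$. It also keeps the best scanned point $x_{\mathrm{out}}$. These data define
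\begin{align}
P&=\big\{(x,z)\in X\times\mathcal Z:\ z>m(x),\ \ \widehat\Phi(z)+\psi(x)\le h(x_{\mathrm{out}})-\epsilon/2\big\},\notag\\
w(x)&=\max\Big\{\prod_{i=1}^n\big(z_i-m_i(x)\big)^{1/b}\ :\ (x,z)\in P\Big\},\label{eq:w}
\end{align}
with $w(x)=0$ if there is no such $z$. Where $w(x)>0$, the maximizer $z(x)$ is unique by strict concavity of the logarithm, and it depends measurably on $x$. We write $s(x)=z(x)-m(x)$. The symbols $w$, $z(\cdot)$ and $s(\cdot)$ always refer to the current data.

The function $w$ is bounded and has bounded support. It is log-concave, because $\ln w$ is a partial maximum of a concave function over the convex set $P$. It can only decrease when a model increases or $x_{\mathrm{out}}$ improves.

\begin{algorithm}[t]
\DontPrintSemicolon
\LinesNumbered
\SetKwInput{KwParam}{Parameters}
\SetKwInput{KwInit}{Initialization}
\KwParam{Accuracy $\epsilon$; integers $b,K\ge1$.}
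\KwInit{Scan $x_0$; $x_{\mathrm{out}}\gets x_0$; $m_i\equiv f_i(x_0)-B$; $\widehat\Phi\equiv\Phi(F(x_0))-2B$.}
\For{$k=1,\ldots,K$}{
$Z\gets\int w$. If $Z=0$, return $x_{\mathrm{out}}$.\;
Scan $\bar x=Z^{-1}\int x\,w(x)\,dx$. If $h(\bar x)<h(x_{\mathrm{out}})$, set $x_{\mathrm{out}}\gets\bar x$.\;
Compute a nondecreasing $\frac\epsilon8$-cut $\phi$ of $\Phi$ at $\zeta=F(\bar x)-\frac\epsilon8\one$ on $\mathcal Z$, and set $\widehat\Phi\gets\max\{\widehat\Phi,\phi\}$.\;
\While{$\int w>(1-\frac1{2\e})Z$}{
Find $\xi\in\R^d$ such that the density $p(x)\propto w(x)\,\e^{\langle\xi,x\rangle}$ has mean $\bar x$.\;
Choose $i$ with $\E_p[z_i(x)]<\zeta_i$.\;
Compute an $\frac\epsilon8$-cut $t$ of $f_i$ at $\bar x$ on $X$, and set $m_i\gets\max\{m_i,t\}$.\;
}
}
\Return $x_{\mathrm{out}}$.\;
\caption{ZIMC with Centers of Gravity}\label{alg:two}
\end{algorithm}

The steps are given in Algorithm~\ref{alg:two}. The exponent in~\eqref{eq:w} makes $\int w$ scale like a volume in dimension $d+n/b$. The cost is that one column update is only guaranteed to remove a fraction of order $1/b$ of it. Each update also moves the center of gravity, and following that center would require a new scan. The tilt $\xi$ avoids this by moving the mean back to the point already scanned.

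\section{Main Results}

The constants hidden by $O(\cdot)$ in this section are universal. In particular, they do not depend on $\Phi$ or $\psi$. The theorems are proved in Section~\ref{sec:proof}.

\subsection{Strongly Convex Case}

\begin{theorem}\label{tm:sc}
Let Assumptions~\ref{as:basic} and~\ref{as:smooth} hold, let $h$ be $\mu$-strongly convex, and let $\|x_0-x^\ast\|\le D$. Run~\eqref{eq:outer} with $K=\lceil12\sqrt{L/(n\mu)}\rceil$, and restart it repeatedly from its last iterate with $D$ halved. For every $\epsilon>0$, this deterministic method reaches an $\epsilon$-solution after at most $M$ scans and $M$ column updates, where
\[
M=O\!\left(\Big(n+\sqrt{\frac{nL}{\mu}}\Big)\ln\Big(2n+\frac L\mu\Big)\ln\Big(2+\frac{\mu D^2}{\epsilon}\Big)\right).
\]
It therefore makes at most $(n+d)M$ queries.
\end{theorem}

For $n\le d$, this is the accelerated finite-sum bound of~\cite{aivr} up to logarithmic factors. Here it also holds for smooth minimax problems and, through the exact penalty, for smooth black-box constraints. It saves a factor of $\min\{\sqrt n,\sqrt\kappa\}$, up to logarithms, over recomputing the whole Jacobian.

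\subsection{Convex Case}

\begin{theorem}\label{tm:c}
Let Assumptions~\ref{as:basic} and~\ref{as:smooth} hold, let $\|x_0-x^\ast\|\le D$, and let $\epsilon>0$. With $K=\lceil4\sqrt{LD^2/(n\epsilon)}\rceil$, the iterate $x_K$ of~\eqref{eq:outer} is an $\epsilon$-solution. It is computed with at most $M$ scans and $M$ column updates, hence at most $(n+d)M$ queries, where
\[
M=O\!\left(\Big(n+\sqrt{\frac{nLD^2}{\epsilon}}\Big)\ln\Big(2n+\frac{LD^2}{\epsilon}\Big)\right).
\]
\end{theorem}

This is consistent with the lower bound of~\cite{ball}, because a scan counts as $n$ queries in the first-order model. That lower bound reflects the cost of finding the relevant components, and not the number of gradients required.

\subsection{Non-smooth Case}\label{sec:ns}

\begin{theorem}\label{tm:ns}
Let Assumptions~\ref{as:basic} and~\ref{as:lip} hold, let $0<\epsilon\le GD$, and let $b\ge1$ be an integer. With
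\[
K=\left\lceil6\Big(d+\frac nb\Big)\ln\frac{2\Delta+12GD}{\epsilon}\right\rceil,
\]
Algorithm~\ref{alg:two} is well defined and returns an $\epsilon$-solution. It makes at most $K+1$ scans and $60bK$ column updates. It accesses $\Phi$ only through at most $K+1$ values and $K$ cuts.
\end{theorem}

Take $b=\lceil n/d\rceil$, so that $n/b\le d$ and $bd\le n+d$. Computing the cuts by Lemma~\ref{lm:cut} gives the following bounds.

\begin{corollary}\label{cr:ns}
Under the assumptions of Theorem~\ref{tm:ns}, put $\Lambda=\ln(2(\Delta+GD)/\epsilon)$. A deterministic method finds an $\epsilon$-solution with
\[
O\!\left(d(n+d)\,\Lambda\ln\frac{2dGD}{\epsilon}\right)
\]
queries. If Assumption~\ref{as:smooth} also holds, then $O(d(n+d)\Lambda)$ queries suffice. The same bounds hold if $\Phi$ is available only through exact values, and then $O(nd\Lambda\ln(2nGD/\epsilon))$ values of $\Phi$ are used.
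\end{corollary}

Two special cases of the component count are classical. For the pure maximum, a single component supplies a subgradient of $\Phi\circ F$. For $n\le d$, one can use cutting planes in the epigraph space. The difficult case is $n\gg d$ with weights that are dense and vary with $x$, as for the conditional value-at-risk. For a general aggregator the gain over $\min\{nd^2,(n+d)^2\}$ is then a factor of order $\min\{d,n/d\}$.

\subsection{Combined Bound and Optimality}\label{sec:combined}

\begin{corollary}\label{cr:all}
Let Assumptions~\ref{as:basic} and~\ref{as:smooth} hold. Suppose that $\|x_0-x^\ast\|\le D$, $h(x_0)\le h^\ast+\Delta$ and $\|\nabla f_i(x_0)\|\le G$ for all $i$. For all $n$ and $d$, a deterministic method finds an $\epsilon$-solution with
\[
\tO\Big(d\big(n+\min\{\sqrt{nLD^2/\epsilon},\,d\}\big)\Big)
\]
queries. If $h$ is $\mu$-strongly convex, then $\tO\big(d(n+\min\{\sqrt{nL/\mu},\,d\})\big)$ queries suffice.
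\end{corollary}

\begin{proof}
If both $n$ and the square root are at most $d$, use Theorem~\ref{tm:c} or~\ref{tm:sc}. Otherwise the claimed bound has order $d(n+d)$. Restrict $\psi$ to the ball of radius $D$ around $x_0$, on which the components are $(G+LD)$-Lipschitz, and apply Corollary~\ref{cr:ns}.
\end{proof}

The term $nd$ is necessary by a standard argument, which we give in Appendix~\ref{app:lower}.

\begin{proposition}\label{pr:lower}
Let $\Phi$ be the average, and let $\psi$ equal $\frac12\|x\|^2$ for $\|x\|\le4$ and $+\infty$ elsewhere. For every randomized method that makes at most $nd/2$ queries, there are linear $\sqrt{10n}$-Lipschitz components on which it returns a $\frac1{200n}$-solution with probability less than $1/3$.
\end{proposition}

A single Lipschitz convex function on the unit ball already requires $d^2$ exact values, up to logarithmic factors, at an accuracy inverse-polynomial in $d$. This was proved for deterministic methods in~\cite{kerger} and for randomized methods in~\cite{zhanglin}. Taking identical components transfers that bound to~\eqref{eq:problem}. Hence Corollary~\ref{cr:ns} is optimal over its class, up to logarithmic factors, at accuracies inverse-polynomial in $n$ and $d$. Proposition~\ref{pr:lower} shows the same for the strongly convex bound of Corollary~\ref{cr:all} when $d\le n$ or $L/\mu\le n$.

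\section{Convergence Analysis}\label{sec:proof}

We first state two auxiliary lemmas, which are proved in Appendix~\ref{app:aux}. The first computes cuts without random smoothing. Its difference steps shrink geometrically with the coordinate index, so it relies on the values being exact.

\begin{lemma}\label{lm:cut}
Let $g$ be convex and $G$-Lipschitz on a convex set $Y\subset\R^k$ of diameter at most $D$. Let $x$ be an interior point of $Y$, and let $0<\eta\le GD$. An $\eta$-cut of $g$ at $x$ on $Y$ can be computed deterministically from $O(k\ln(2kGD/\eta))$ values of $g$. The cut is nondecreasing if $g$ is. If $g$ is $L$-smooth on $\R^k$, then $k+1$ values suffice.
\end{lemma}

The second is Gr\"unbaum's inequality~\cite{grunbaum} for concave functions. It follows from a classical bound for distributions with increasing failure rate~\cite{barlow}.

\begin{lemma}\label{lm:grunbaum}
If $p$ is a log-concave density with bounded support and $u:\R^d\to\R$ is concave, then $\Prob_p(u\ge\E_pu)\ge1/\e$.
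\end{lemma}

\subsection{Analysis for the Convex and Strongly Convex Cases}

Let Assumptions~\ref{as:basic} and~\ref{as:smooth} hold, and consider Algorithm~\ref{alg:one} with $R\ge\|x^\dagger-y\|$ and $0<\delta\le\nu R^2$. Write $m^0$ and $U_0$ for the initial models and level. The next lemma limits how far the potential can fall. It is proved in Appendix~\ref{app:range}.

\begin{lemma}\label{lm:range}
We have $U_0>H^\dagger+\delta$. For all affine models $m\le\tilde F$ and all $U\ge H^\dagger+\delta$,
\[
W(m,U)\ge W(m^0,U_0)-(n+N)\ln\frac{68q^3\nu R^2}{\delta}.
\]
\end{lemma}

The models stay below $\tilde F$, since they are convex combinations of the minorants~\eqref{eq:tangent}. When the level is lowered, we have $\tilde F(x)\le m(x)+s+\frac{s_0}2\one$, and so
\begin{equation}\label{eq:accept}
H(x_{\mathrm{out}})\le U-s_0/2<U-s_0/4 .
\end{equation}
Thus the level always exceeds $H^\dagger$, and every center exists. The main step is that each iteration makes a fixed amount of progress.

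\begin{lemma}\label{lm:progress}
Every iteration that starts with $U>H^\dagger+\delta$ decreases $W(m,U)$ by at least $1/2$.
\end{lemma}

\begin{proof}
Let $(x,s,s_0)$ be the center, and put $\tau=s_0/N$ and $Q(x',s')=\Phi(m(x')+s')+\tilde\psi(x')$. The constraint in~\eqref{eq:center} is tight, so $Q(x,s)=U-s_0$.

Fix $x'\in\dom\psi$ and any $s'\in\R^n$. Since $\tilde\psi$ is $\nu$-strongly convex, the triple
\[
\Big(x+t(x'-x),\ \ s+t(s'-s),\ \ s_0-t\big(Q(x',s')-Q(x,s)\big)+\tfrac\nu2t(1-t)\|x'-x\|^2\Big)
\]
is feasible for small $t>0$. The derivative of the objective at $t=0$ is therefore nonpositive, which gives
\begin{equation}\label{eq:key}
Q(x',s')\ge U-s_0+\tau\sum_{j=1}^n\Big(\frac{s'_j}{s_j}-1\Big)+\frac\nu2\|x'-x\|^2 .
\end{equation}
Taking $x'=x^\dagger$ and $s'=0$ yields $H^\dagger\ge U-(n+N)\tau$. Hence $\tau>\delta/(n+N)=\gamma$.

Write the new data as $U^+$ and $m^+=m+u\,e_i$, where $u$ is affine. If only the level changes, then $u=0$ and $i$ is arbitrary. Let $(x',s',s_0')$ be a center for the new data, so that $Q(x',s'+u(x')e_i)\le U^+-s_0'$. Using $\ln a\le a-1$ and then~\eqref{eq:key}, we obtain
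\begin{align}
W(m,U)-W(m^+,U^+)&\ge-\sum_{j=1}^n\Big(\frac{s'_j}{s_j}-1\Big)-\frac{s_0'-s_0}{\tau}\notag\\
&\ge\frac{U-U^+}{\tau}+\frac{u(x')}{s_i}+\frac{\nu}{2\tau}\|x'-x\|^2 .\label{eq:drop}
\end{align}
If the level is lowered, the right-hand side is at least $N/4\ge4$.

Now suppose that column $i$ is updated. Put
\[
r=\tilde f_i(x)-m_i(x),\qquad c=\frac1{s_i+s_0/2},\qquad g=\nabla t_{i,x}-\nabla m_i .
\]
The test in the algorithm gives $cr>1$. Also $\tau c\le2/N=1/(8q)$, and so $\gamma<\tau\le r/8$. The function $\tilde f_i-m_i$ is nonnegative and $q\nu$-smooth on $\R^d$, so its gradient at $x$ has squared norm at most $2q\nu r$. Including the finite-difference error, we get $\|g\|^2\le4\nu(qr+\gamma)$.

We have $u(x')/s_i=c\,(r-\gamma+\langle g,x'-x\rangle)$. Minimizing the right-hand side of~\eqref{eq:drop} over $x'$ shows that it is at least
\[
c(r-\gamma)-\frac{\tau c^2\|g\|^2}{2\nu}
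\ge c\Big(r-\gamma-\frac{qr+\gamma}{4q}\Big)
\ge cr\Big(\frac34-\frac5{32}\Big)>\frac12 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:inner}
Algorithm~\ref{alg:one} returns a point with $H(x_{\mathrm{out}})\le H^\dagger+\delta$. It makes $T+1$ scans and at most $n+T$ column updates.
\end{lemma}

\begin{proof}
Suppose that the final level exceeds $H^\dagger+\delta$. Then so do all earlier levels, and Lemma~\ref{lm:progress} gives a total decrease of at least $T/2$. This contradicts Lemma~\ref{lm:range}. The final level is therefore at most $H^\dagger+\delta<U_0$, so the level was lowered at least once. Apply~\eqref{eq:accept} to the last such iteration. The counts follow from the description of the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:c}]
Let $\varepsilon_k=h(x_k)-h^\ast$, and define
\[
\mathcal E_0=\nu\|x_0-x^\ast\|^2,\qquad
\mathcal E_{k+1}=\frac{\varepsilon_{k+1}}{\theta_k^2}+\nu\|v_{k+1}-x^\ast\|^2 .
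\]
Put $t=1/(2K)$. We show by induction on $k\le K$ that
\begin{equation}\label{eq:induct}
\mathcal E_k\le(1-t)^{-k}\big(\nu D^2+2kK^3\delta\big)\le4\nu D^2 .
\end{equation}
The second inequality follows from $(1-t)^K\ge1/2$ and the choice of $\delta$. The first holds for $k=0$.

Assume~\eqref{eq:induct} up to some $k<K$. Then $v_0,\ldots,v_k$ lie within $2D$ of $x^\ast$, and so does their convex combination $y_k$. For the subproblem with $y=y_k$, the inequality $H(x^\dagger)\le H(x^\ast)$ gives $\|x^\dagger-y_k\|\le\|x^\ast-y_k\|\le R$. Hence Lemma~\ref{lm:inner} applies.

Let $u=(1-\theta_k)x_k+\theta_kx^\ast$. We have $H(x_{k+1})-\delta\le H((1-t)x_{k+1}+tu)$, and $H$ is $2\nu$-strongly convex. Therefore
\[
H(x_{k+1})+\nu(1-t)\|u-x_{k+1}\|^2\le H(u)+\delta/t .
\]
Since $u-y_k=\theta_k(x^\ast-v_k)$ and $u-x_{k+1}=\theta_k(x^\ast-v_{k+1})$, convexity of $h$ gives
\[
\varepsilon_{k+1}+\nu(1-t)\theta_k^2\|v_{k+1}-x^\ast\|^2
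\le(1-\theta_k)\varepsilon_k+\nu\theta_k^2\|v_k-x^\ast\|^2+2K\delta,
\]
where the term with $\varepsilon_k$ is absent for $k=0$. Divide by $\theta_k^2$, and use $\theta_k^{-1}\le K$ and, for $k\ge1$, $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$. This gives $(1-t)\mathcal E_{k+1}\le\mathcal E_k+2K^3\delta$ and completes the induction.

Consequently, for every $K\ge1$,
\begin{equation}\label{eq:rate}
h(x_K)-h^\ast\le\frac{16LD^2}{n(K+1)^2}.
\end{equation}
In each call of Algorithm~\ref{alg:one} we have $q=n+1$ and $\nu R^2/\delta=8K^4$, so $T=O(n\ln(2nK))$. The run therefore makes $O(nK\ln(2nK))$ scans and column updates. The stated choice of $K$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:sc}]
For the stated $K$, the bound~\eqref{eq:rate} is at most $\frac\mu2(D/2)^2$. Strong convexity gives $\|x_K-x^\ast\|\le D/2$, so the restart is valid. After $j\ge1$ runs the error is at most $\frac\mu2D^24^{-j}$. Each run makes $O(nK\ln(2nK))$ scans and column updates, and $nK\le n+12\sqrt{nL/\mu}$.
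\end{proof}

\subsection{Analysis for the Non-smooth Case}

Let Assumptions~\ref{as:basic} and~\ref{as:lip} hold. We begin with the effect of a column update at a single point.

\begin{lemma}\label{lm:fiber}
Suppose that $m_i$ is replaced by $\max\{m_i,t\}$, and let $w^+$ be the new weight. Wherever $w(x)>0$,
\[
w^+(x)\le w(x)\exp\Big(-\frac{t(x)-m_i(x)}{b\,s_i(x)}\Big).
\]
\end{lemma}

\begin{proof}
Fix $x$ and omit it from the notation. The point $z(x)$ maximizes $\sum_j\ln(z_j-m_j)$ over the convex fiber of $P$ above $x$. Hence every $z'$ in that fiber satisfies $\sum_j(z'_j-m_j)/s_j\le n$. The new fiber is contained in the old one. For $z'$ in the new fiber, the new models $m^+$ therefore satisfy
\[
\sum_{j=1}^n\ln\frac{z'_j-m_j^+}{s_j}\le\sum_{j=1}^n\frac{z'_j-m_j^+}{s_j}-n\le-\frac{m_i^+-m_i}{s_i}\le-\frac{t-m_i}{s_i}.
\]
Divide by $b$ and exponentiate.
\end{proof}

The next lemma is the core of the argument. It shows that one scan provides enough information to remove a constant fraction of the weight with $O(b)$ column updates.

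\begin{lemma}\label{lm:round}
In each round of Algorithm~\ref{alg:two}, all steps are well defined, and the while loop ends after at most $60b$ iterations.
\end{lemma}

\begin{proof}
Let $w^{\mathrm{in}}$ be the weight at the start of the round. It has integral $Z>0$ and center of gravity $\bar x$. The point $\bar x$ is interior to $X$. Also $\zeta$ is interior to $\mathcal Z$, because $\|F(\bar x)-F(x_0)\|_\infty\le B$ and $\epsilon\le B$. So the required cuts exist by Lemma~\ref{lm:cut}.

For the current weight $w$, define
\[
A(\xi)=\int w(x)\,\e^{\langle\xi,x-\bar x\rangle}\,dx,\qquad A^\ast=\inf_{\xi\in\R^d}A(\xi).
\]
We always have $A^\ast\le A(0)\le Z$. Consider a moment at which the loop condition holds.

\emph{Step 1: the tilt exists.} By Lemma~\ref{lm:grunbaum}, every halfspace with $\bar x$ on its boundary has $w^{\mathrm{in}}$-mass at least $Z/\e$. We have $w\le w^{\mathrm{in}}$, and the loop condition says that $\int(w^{\mathrm{in}}-w)<Z/(2\e)$. So every such halfspace has $w$-mass greater than $Z/(2\e)$.

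It follows that $A(\xi)>Z/(2\e)$ for all $\xi$, and that $A$ tends to infinity along every ray from the origin. The smooth convex function $A$ therefore has a minimizer, and
\begin{equation}\label{eq:Alower}
A^\ast>\frac Z{2\e}.
\end{equation}
The density $p\propto w\,\e^{\langle\xi,\cdot\rangle}$ has mean $\bar x$ exactly when $\nabla A(\xi)=0$. Thus the required $\xi$ exists and satisfies $A(\xi)=A^\ast$. The density $p$ is log-concave.

\emph{Step 2: the index exists.} Put $\bar z=\E_p[z(x)]$. Wherever $w(x)>0$, we have $\phi(z(x))+\psi(x)\le h(\bar x)-\epsilon/2$. Since $\E_p\psi\ge\psi(\bar x)$ by Jensen's inequality,
\[
\phi(\bar z)\le\Phi(F(\bar x))-\frac\epsilon2<\Phi(\zeta)-\frac\epsilon8\le\phi(\zeta).
\]
As $\phi$ is nondecreasing, some $i$ satisfies $\bar z_i<\zeta_i$.

\emph{Step 3: the update reduces $A^\ast$.} Let $t$ be the cut computed for such an $i$. The function $u=t-m_i$ is concave. Because $t$ is affine and $p$ has mean $\bar x$,
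\[
\E_pu=t(\bar x)-\E_pm_i\ge\zeta_i-\E_pm_i>\E_ps_i>0 .
\]
This holds whatever the slope of $t$ turns out to be. Lemma~\ref{lm:grunbaum} gives $\Prob_p(u\ge\E_ps_i)\ge1/\e$, and Markov's inequality gives $\Prob_p(s_i>6\,\E_ps_i)\le1/6$. Hence
\[
\Prob_p\big(u/s_i\ge1/6\big)\ge\frac1\e-\frac16>\frac15 .
\]
On this event $w^+\le\e^{-1/(6b)}w$ by Lemma~\ref{lm:fiber}, and $w^+\le w$ everywhere. Moreover $1-\e^{-1/(6b)}\ge1/(6b+1)\ge1/(7b)$. Evaluating the new function $A$ at the old $\xi$ shows that the new value of $A^\ast$ is at most
\[
A^\ast\,\E_p[w^+/w]\le\Big(1-\frac1{35b}\Big)A^\ast .
\]

If the loop begins its $j$-th iteration, then Step 3 and~\eqref{eq:Alower} give $Z/(2\e)<Z\,\e^{-(j-1)/(35b)}$. Thus $j-1<35b\ln(2\e)<60b$, and so $j\le60b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:ns}]
The counts follow from Lemma~\ref{lm:round}, so it remains to bound the error. The initial weight equals $(3B)^{n/b}$ on the set
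\[
X_0=\{x:\psi(x)\le\psi(x_0)+2B-\epsilon/2\}
\]
and vanishes elsewhere. The function $\psi$ is bounded on some ball in the interior of $X$. Contracting that ball sufficiently towards $x_0$ places it in $X_0$. Hence the initial integral $Z_0=(3B)^{n/b}\operatorname{vol}(X_0)$ is positive. Every $x\in X_0$ satisfies $h(x)\le h(x_0)+3B\le h^\ast+\Delta+3B$.

Put $\theta=\epsilon/(2\Delta+12B)\le1/12$. Each completed round multiplies $\int w$ by at most $1-1/(2\e)<\e^{-1/6}$. So at termination, early or not,
\begin{equation}\label{eq:small}
\int w<\theta^{\,d+n/b}Z_0 .
\end{equation}

Suppose that $h(x_{\mathrm{out}})>h^\ast+\epsilon$ at termination. For $x\in X_0$, put $x'=(1-\theta)x^\ast+\theta x$ and $z'=F(x')+3B\theta\one$. Then $z'\in\mathcal Z$ and $z'-m(x')\ge3B\theta\one$. Furthermore,
\[
\widehat\Phi(z')+\psi(x')\le h(x')+3B\theta\le h^\ast+\theta(\Delta+6B)=h^\ast+\frac\epsilon2<h(x_{\mathrm{out}})-\frac\epsilon2 .
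\]
Hence $(x',z')\in P$ and $w(x')\ge(3B\theta)^{n/b}$. The points $x'$ fill a set of volume $\theta^d\operatorname{vol}(X_0)$. This gives $\int w\ge\theta^{\,d+n/b}Z_0$, which contradicts~\eqref{eq:small}.
\end{proof}

\section{Conclusion}

With exact function values and convex components, the query savings of an incrementally maintained Jacobian require neither a sum nor random sampling. ZIMC attains the accelerated finite-sum bound, up to logarithmic factors, for every aggregator satisfying Assumption~\ref{as:basic}. For Lipschitz components on a bounded domain it uses a nearly optimal $\tO(d(n+d))$ queries.

The main remaining question is computational. Algorithm~\ref{alg:one} solves a convex program in $d+n+1$ variables at each iteration, and Algorithm~\ref{alg:two} integrates log-concave functions exactly. A practical method would need approximate centers and cheaper updates. It would also be useful to know whether the non-smooth bound can be attained deterministically from values of inverse-polynomial precision.

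\appendix

\section{Proofs of Lemmas~\ref{lm:cut} and~\ref{lm:grunbaum}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lm:cut}]
The cut will be $t(x')=g(x)+\langle\sigma,x'-x\rangle-\eta$, where each $\sigma_j$ is a difference quotient of $g$ in the direction $e_j$. In particular, $\sigma\ge0$ if $g$ is nondecreasing. If $g$ is $L$-smooth, take forward differences with $\beta=2\eta/(LD\sqrt k)$. The bound in~\eqref{eq:fd} then gives $t\le g$ on $Y$.

In the general case, put $J=\lceil\log_2(6\sqrt k\,GD/\eta)\rceil$ and $\rho=2^{-J}$. Choose $a_0\in(0,D]$ such that the ball of radius $a_0$ around $x$ lies in $Y$, and set $a_j=\rho^2a_{j-1}/4$. We construct points $x^{0}=x,x^{1},\ldots,x^{k}$.

At step $j$, consider $2^J+1$ consecutive intervals of length $a_j$ that start at $x^{j-1}$ and run in the direction $e_j$. The difference quotients of $g$ on these intervals form a nondecreasing sequence in $[-G,G]$, indexed by $0,\ldots,2^J$. Bisect the index range $J$ times, each time keeping the half over which the sequence increases less. This uses at most $2(J+2)$ values. It finds two adjacent intervals whose quotients satisfy $\sigma_j^-\le\sigma_j\le\sigma_j^-+2G\rho$. Let $x^j$ be their common endpoint.

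The segment searched at step $j$ has length at most $2a_j/\rho$. Hence, for $0\le j\le k$,
\[
\|x^k-x^j\|\le\sum_{l>j}\frac{2a_l}{\rho}\le\rho\,a_j ,
\]
and all points considered lie in the interior of $Y$. Let $v$ be a subgradient of $g$ at $x^k$, so that $\|v\|\le G$. Then $v_j$ lies between the backward and forward quotients of $g$ at $x^k$ with spacing $a_j$. By the Lipschitz property, these quotients differ from $\sigma_j^-$ and $\sigma_j$, respectively, by at most $2G\rho$. Thus $|v_j-\sigma_j|\le4G\rho$. For every $x'\in Y$,
\begin{align*}
g(x')\ge g(x^k)+\langle v,x'-x^k\rangle
&\ge g(x)+\langle v,x'-x\rangle-2G\rho D\\
&\ge g(x)+\langle\sigma,x'-x\rangle-6\sqrt k\,G\rho D\ \ge\ t(x').
\end{align*}
The procedure uses at most $1+2k(J+2)$ values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:grunbaum}]
Let $S(a)=\Prob_p(u\ge a)$. The function of $(x,a)$ that equals $p(x)$ when $u(x)\ge a$, and $0$ otherwise, is log-concave. Marginals of log-concave functions are log-concave~\cite{prekopa}, so $-\ln S$ is convex. As for any real random variable, $\Prob_p(S(u)\le\alpha)\le\alpha$ for $\alpha\in[0,1]$. Hence $\E_p[-\ln S(u)]\le1$, and Jensen's inequality gives $-\ln S(\E_pu)\le1$.
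\end{proof}

\section{Proof of Lemma~\ref{lm:range}}\label{app:range}

\begin{proof}
Put $r_i=\tilde f_i-m_i^0$ and $E=2q\nu R^2$. Each $r_i$ is nonnegative and $q\nu$-smooth, with $r_i(y)=\gamma$ and $\|\nabla r_i(y)\|\le\sqrt{2\nu\gamma}$. Since $2\gamma\le\delta\le\nu R^2$,
\[
r_i(x^\dagger)\le\gamma+\sqrt{2\nu\gamma}\,R+\frac{q\nu}2R^2\le2\gamma+q\nu R^2\le E,
\qquad
\|\nabla r_i(x^\dagger)\|\le\sqrt{2q\nu E}.
\]
By smoothness and Young's inequality, it follows that
\begin{equation}\label{eq:res}
r_i(x)\le2E+q\nu\|x-x^\dagger\|^2\qquad\text{for all }x .
\end{equation}

Let $\ell_i$ be the exact tangent of $\tilde f_i$ at $x^\dagger$, and put $\bar H=\Phi\circ\ell+\tilde\psi$. Then $\bar H(x^\dagger)=H^\dagger$ and $\bar H(x)\ge H^\dagger-\frac{q\nu}2\|x-x^\dagger\|^2$. The directional derivatives of the convex function $\bar H$ at $x^\dagger$ are therefore nonnegative, so $x^\dagger$ minimizes it. Strong convexity gives $\bar H(x)\ge H^\dagger+\frac\nu2\|x-x^\dagger\|^2$. Moreover,
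\[
m_i^0(x)=\ell_i(x)-r_i(x^\dagger)-\langle\nabla r_i(x^\dagger),x-x^\dagger\rangle
\ge\ell_i(x)-3qE-\frac\nu4\|x-x^\dagger\|^2 .
\]
Hence $\widehat H=\Phi\circ m^0+\tilde\psi$ satisfies
\begin{equation}\label{eq:growth}
\widehat H(x)\ge H^\dagger-6q^2\nu R^2+\frac\nu4\|x-x^\dagger\|^2 .
\end{equation}
Since also $\min\widehat H\le H^\dagger$, we obtain
\[
\delta<2q^2\nu R^2\le U_0-H^\dagger\le8q^2\nu R^2 .
\]
This proves the first claim.

Let $(x^0,s^0,s_0^0)$ be a center for $(m^0,U_0)$. Then $\widehat H(x^0)\le U_0$, so~\eqref{eq:growth} gives $\|x^0-x^\dagger\|^2\le56q^2R^2$. By~\eqref{eq:res}, $r_i(x^0)\le60q^3\nu R^2$ for every $i$. Therefore
\[
\Phi(\tilde F(x^0)+s^0)+\tilde\psi(x^0)+s_0^0\le U_0+60q^3\nu R^2\le H^\dagger+68q^3\nu R^2 .
\]
Put $\theta=\delta/(68q^3\nu R^2)\in(0,1)$ and $x'=(1-\theta)x^\dagger+\theta x^0$. For any $m\le\tilde F$, convexity and monotonicity give
\[
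\Phi(m(x')+\theta s^0)+\tilde\psi(x')+\theta s_0^0
\le(1-\theta)H^\dagger+\theta\big(H^\dagger+68q^3\nu R^2\big)=H^\dagger+\delta .
\]
So $(x',\theta s^0,\theta s_0^0)$ is feasible in~\eqref{eq:center} whenever $U\ge H^\dagger+\delta$. Its objective value is $W(m^0,U_0)+(n+N)\ln\theta$.
\end{proof}

\section{Proof of Proposition~\ref{pr:lower}}\label{app:lower}

\begin{proof}
Let $f_i(x)=\langle a_i,x\rangle$ with independent $a_i\sim\mathcal N(0,I/d)$, and put $\bar a=\frac1n\sum_ia_i$. Condition on the randomness of the method and on its transcript, which together determine the output $\hat x$. The vectors $a_i$ are then independent Gaussians with covariances $\Pi_i/d$, where $\Pi_i$ projects onto the orthogonal complement of the points at which $f_i$ was queried. Since $\sum_i\tr\Pi_i\ge nd/2$, the conditional covariance $\Sigma$ of $\bar a$ has $\tr\Sigma\ge1/(2n)$.

A Gaussian vector $\xi$ with covariance $\Sigma$ and any mean satisfies
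\[
\E\,\e^{-c\|\xi\|^2}\le\det(I+2c\Sigma)^{-1/2}\le(1+2c\tr\Sigma)^{-1/2}\qquad\text{for } c>0 .
\]
Taking $c=50n$ and applying Markov's inequality gives
\[
\Prob\Big(\|\hat x+\bar a\|^2\le\frac1{100n}\Big)\le\sqrt{\frac{\e}{51}}<\frac14 .
\]
The event $\sum_i\|a_i\|^2\le10n$ has probability at least $9/10$. On this event the components are $\sqrt{10n}$-Lipschitz and $\|\bar a\|<4$, so $h(\hat x)-h^\ast\ge\frac12\|\hat x+\bar a\|^2$. The success probability conditional on this event is less than $\frac14\cdot\frac{10}9<\frac13$. The same bound therefore holds for some instance in the event.
\end{proof}

\end{document}
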